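\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vo}{{\mathbf 0}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{On the Rate of Convergence for the Stable Coordinate of a Planar Birth-Death Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study homogeneous two-dimensional birth-death processes with intensities in given bounded intervals. The first coordinate has uniformly negative drift away from zero. The second has intensities bounded away from zero and may be transient. Every such process is weakly ergodic at a polynomial rate. Unless the intensities of the first coordinate are prescribed constants, the worst-case exponent for this coordinate is $1/2$ up to an explicit threshold and is smaller beyond it. There we find it exactly if the first birth intensity may vanish, and bound it from both sides otherwise. Weak ergodicity persists for periodic intensities. It can fail for general time dependence, and also in dimension three with two stable coordinates.
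\end{abstract}

\section{Introduction}

Parallel queues whose arrival and service intensities depend on all queue lengths form a multidimensional birth-death process (BDP). In such a system some queues may stay tight while others grow without bound. Conditions for this partial stability are given in \cite{bjl}. Tightness, however, does not tell whether a stable queue forgets the initial state of the system.

For one-dimensional BDP the rate of forgetting can be estimated by the logarithmic norm, see \cite{gz}. Zeifman, Satin, Kiseleva and Korolev \cite{zskk} adapted this method to one coordinate $X_j$ of a multidimensional BDP, using only two-sided bounds
\begin{equation}\label{box}
l_j\le\lambda_j\le L_j,\qquad m_j\le\mu_j\le M_j
\end{equation}
on its birth and death intensities. Their Theorem 2 asserts that $X_j$ is weakly ergodic, with an exponential bound, if
\begin{equation}\label{their}
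L_j<m_j,\qquad l_j+m_j-2\sqrt{L_jM_j}>0 .
\end{equation}
The bound is derived for a linear system whose coefficients depend on the initial distribution of the whole process. The difference of two distributions of $X_j$ need not solve that system, so weak ergodicity does not follow. We therefore ask when a stable coordinate must forget the initial state, and how fast, if another coordinate is allowed to escape to infinity.

For homogeneous processes in the plane it must, for a topological reason. In Section 2 we prove a polynomial bound for the whole process. In Section 3 we construct slowly converging projections, and find exactly when the worst-case exponent drops below $1/2$. Section 4 treats time-dependent intensities and dimension three.

On a strip of finite width, under ellipticity conditions, the hitting distribution of a distant level is known to forget the starting point \cite{bg}. Our strip has infinite width, and Section 4 shows that tightness across the strip is not a substitute for finiteness. We use the crossing of planar paths instead. It is well known that intersection of paths excludes nonconstant bounded harmonic functions; see \cite{bcg}, where the converse is proved for planar graphs. Inequality (\ref{cross}) below is closely related to Fomin's total positivity of planar hitting probabilities \cite{fomin}. The smoothing in time that we use is the classical idea behind the zero-two law \cite{os}. These works do not give rates of convergence in time for the processes considered here.

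\smallskip

Let $X(t)=(X_1(t),X_2(t))$ be a BDP on $\ZZ_+^2$. From a state $w$, coordinate $j$ increases by one with intensity $\lambda_j(w)$ and, if $w_j>0$, decreases by one with intensity $\mu_j(w)$. Pairs of intensities are always written as (birth, death). Fix the eight nonnegative constants in (\ref{box}) so that
\begin{equation}\label{stand}
0<L_1<m_1,\qquad l_2>0,\qquad 0<m_2<L_2 .
\end{equation}
The inequality $m_2<L_2$ allows $X_2$ to be transient; it can always be achieved by enlarging $L_2$. Let $\mathcal K$ be the class of all homogeneous BDP satisfying (\ref{box}) for $j=1,2$. Denote the generator by $Q$ and put
$$
a=\ln\frac{M_2}{l_2},\quad b=\ln\frac{L_2}{m_2},\quad
r_0=\ln\frac{m_1}{L_1},\quad r_1=\ln\frac{M_1}{l_1}\in[r_0,\infty],
$$
$$
q=L_1+M_1+L_2+M_2,\qquad \kappa=\big(\sqrt{m_1}-\sqrt{L_1}\big)^2 .
$$
Define $\theta>0$ and $\delta$ by
\begin{equation}\label{theta}
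L_2(e^{\theta}-1)+m_2(e^{-\theta}-1)=\kappa,\qquad
\delta=\frac{b(a-\theta)}{a(b+\theta)}\quad(\mbox{for }a>\theta).
\end{equation}

Let $\vp^x(t)$ and $\vp_1^x(t)$ be the distributions of $X(t)$ and $X_1(t)$ given $X(0)=x$, and let $\|\cdot\|$ be the $\ell^1$-norm. The process, or a coordinate, is \emph{weakly ergodic} if its distributions under any two initial distributions of $X$ approach each other in this norm. The \emph{worst-case exponent} $\alpha$ is the supremum of all $\alpha'\ge0$ such that
$$
\sup_{X\in\mathcal K}\|\vp_1^x(t)-\vp_1^y(t)\|=O(t^{-\alpha'}),\qquad t\to\infty,
$$
for every pair of states $x,y$.

We call $i$ the \emph{height} and $k$ the \emph{level} of a state $(i,k)$. The states of height zero form the \emph{axis}, and $\vo=(0,0)$. Let $\sigma$ be the hitting time of the axis and $\tau_n$ that of level $n$. The positive constants $c,C$ may change from line to line.

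We use the usual comparison coupling, cf.\ \cite[Lemma 1]{bjl}. For each of the four kinds of jump take an independent Poisson process of unit intensity on $[0,\infty)^2$. Its point $(t,u)$ causes a jump at time $t$ if $u$ is less than the current intensity. Let $Y_j$ be the queue with constant intensities $(L_j,m_j)$ driven by the same points as $X_j$. Then $Y_1$ and $Y_2$ are independent, and $X_j\le Y_j$ if this holds initially. Likewise, $X_2$ dominates any one-dimensional BDP whose birth intensities are no larger, and death intensities no smaller, on each level.

Four elementary facts will be used repeatedly.

(F1) A one-dimensional BDP with reversible weights $\pi_k$ and birth intensities $\lambda_k$ passes from $k$ to $k+1$ in mean time $(\pi_0+\dots+\pi_k)/(\lambda_k\pi_k)$. By comparison, $\E_w\tau_{n+1}\le l_2^{-1}\sum_{k=0}^ne^{ak}$ for every $w$ on level $n$.

(F2) Since $Qe^{r_0i}\le m_1$, for every stopping time $\tau$
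$$
\PP_w\Big(\max_{t\le\tau}X_1(t)\ge H\Big)\le e^{-r_0H}\big(e^{r_0w_1}+m_1\E_w\tau\big).
$$

(F3) The time $\xi$ at which $Y_1$, started at $i$, first vanishes has mean $i/(m_1-L_1)$. Also $\E e^{\kappa\xi}\le e^{r_0i/2}$, since $e^{\kappa t+r_0Y_1(t)/2}$ is a martingale up to $\xi$. If $Y_1(0)=0$, then $Y_1(t)$ is dominated by the stationary distribution, so $\PP(Y_1(t)=0)\ge1-L_1/m_1$ for all $t$.

(F4) Take four points in cyclic order on the boundary of a lattice rectangle. Inside the rectangle, every lattice path from the first to the third shares a vertex with every lattice path from the second to the fourth.

\section{Upper bounds on the rate of convergence for a planar BDP}

Let $X\in\mathcal K$, and let a function $u$ satisfy
\begin{equation}\label{almost}
|u|\le1,\qquad |Qu|\le s,\qquad 0<s\le1 .
\end{equation}
We shall bound $|u(x)-u(\vo)|$ by a power of $s$. Until step 5 we take $x=(H,0)$ with $H\ge1$. The constants depend only on $x$ and on the bounds (\ref{box}).

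\step{1. Crossing of paths.} For a bounded function $\varphi$ on level $n$ put
$$
D_n\varphi=\E_x\varphi(X(\tau_n))-\E_{\vo}\varphi(X(\tau_n)),\qquad
\varepsilon_n=\PP_x(\tau_n<\sigma).
$$
We claim that
\begin{equation}\label{cross}
|D_n\varphi|\le2\varepsilon_n\sup|\varphi| .
\end{equation}
This is clear for $n=0$. For $n\ge1$ consider $h(w)=\E_w\varphi(X(\tau_n))$ on the strip $w_2\le n$. Let $U$ be the lattice component of $\{h\ge h(\vo)\}$ that contains $\vo$. If $U$ missed level $n$, the process started at $\vo$ would leave $U$ by time $\tau_n$, at a point where $h<h(\vo)$. This contradicts optional stopping. Hence some path in $U$ joins $\vo$ to level $n$.

By (F4), on the event $\sigma\le\tau_n$ the process started at $x$ meets this path by time $\sigma$. Stopping when it meets the path or at $\tau_n$, we get $h(x)\ge h(\vo)-2\varepsilon_n\sup|\varphi|$. The same argument for $-\varphi$ gives (\ref{cross}).

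\step{2. Long excursions.} Start $(Y_1,Y_2)$ at $x$. Then $\sigma\le\xi$, and $\xi$ is independent of $Y_2$. Having reached $n$, the queue $Y_2$ never goes below $n$ with probability at least $1-e^{-b}$. Thus $\varepsilon_n\le C\,\PP(Y_2(\xi)\ge n)$. The generator of $Y_2$ applied to $e^{\theta k}$ is at most $\kappa e^{\theta k}+m_2$, so $\E e^{\theta Y_2(t)}\le Ce^{\kappa t}$. By (F3),
\begin{equation}\label{eps}
\sum_{n\ge0}e^{\theta n}\varepsilon_n\le C\,\E e^{\theta Y_2(\xi)}\le C\,\E e^{\kappa\xi}\le C .
\end{equation}

\step{3. Summation over levels.} For $w$ on level $n$ put $\varphi_n(w)=\E_wu(X(\tau_{n+1}))-u(w)$. Dynkin's formula gives $|\varphi_n(w)|\le s\,\E_w\tau_{n+1}$. The strong Markov property gives $D_{n+1}u-D_nu=D_n\varphi_n$. Hence, for every $R\ge0$,
\begin{equation}\label{tele}
|u(x)-u(\vo)|\le2\varepsilon_R+\sum_{n<R}|D_n\varphi_n| .
\end{equation}

If $a\le\theta$, then $|\varphi_n|\le Cse^{\theta n}$ by (F1). Using (\ref{cross}) and (\ref{eps}) and letting $R\to\infty$, we find $|u(x)-u(\vo)|\le Cs$.

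If $a>\theta$, the same estimates give
\begin{equation}\label{beta}
|D_n\varphi_n|\le Cse^{\beta n}
\end{equation}
with $\beta=a-\theta$. Whenever (\ref{beta}) holds with some $\beta>0$, the choice $R=\lceil\ln(1/s)/(\theta+\beta)\rceil$ in (\ref{tele}) yields
\begin{equation}\label{holder}
|u(x)-u(\vo)|\le Cs^{\theta/(\theta+\beta)} .
\end{equation}

\step{4. The case $a>\theta$, $l_1>0$.} Now the process can return to $x$ and attempt a long excursion again. So $\varepsilon_n$ and the passage time cannot both be large, and $\beta$ can be reduced.

For $0\le k\le n$ let $g_k$ be the mean time spent at $(0,k)$ before $\tau_{n+1}$ by the process started there. Then $1/g_k$ is the intensity of those jumps from $(0,k)$ that are followed by no return before $\tau_{n+1}$. We bound it below in two ways.

First, the process may jump to $(0,k+1)$ and reach level $n+1$ before level $k$. Comparison with the intensities $(l_2,M_2)$ gives $1/g_k\ge ce^{-a(n-k)}$.

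Second, it may jump to $(0,k-1)$. Start $(Y_1,Y_2)$ there. With probability at least $ce^{-bk}$, the queue $Y_2$ reaches $0$ before $k$ and $Y_1=0$ at that moment; here we use independence and (F3). Then $X$ is at $\vo$. (For $k=0$ this part is omitted.) With probability at least $(l_1/q)^H$ the next $H$ jumps lead to $x$. From $x$, level $n+1$ is reached before the axis with probability $\varepsilon_{n+1}\ge(l_2/q)\varepsilon_n$. Thus $1/g_k\ge ce^{-bk}\varepsilon_n$.

Summing two geometric series, we obtain
$$
\sum_{k\le n}g_k\le C\sum_{k\in\ZZ}\min\big(e^{a(n-k)},e^{bk}/\varepsilon_n\big)
\le Ce^{abn/(a+b)}\varepsilon_n^{-a/(a+b)} .
$$
The drift of $X_1$ is at most $-(m_1-L_1)+m_1{\bf 1}\{X_1=0\}$. Therefore, for $w$ on level $n$,
$$
(m_1-L_1)\,\E_w\tau_{n+1}\le w_1+m_1\sum_{k\le n}g_k .
$$
Split $\varphi_n$ into its restrictions to $w_1\le n^2$ and to $w_1>n^2$. By (\ref{cross}), the first part contributes to $|D_n\varphi_n|$ at most
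$$
Cs\big(n^2\varepsilon_n+e^{abn/(a+b)}\varepsilon_n^{b/(a+b)}\big).
$$
By (F1) and (F2), the second contributes at most $Cse^{2an-r_0n^2}\le Cs$. Since $\varepsilon_n\le Ce^{-\theta n}$, inequality (\ref{beta}) holds with $\beta=b(a-\theta)/(a+b)$. The exponent in (\ref{holder}) is then $1-\delta$.

\step{5. Arbitrary states and large times.} We have proved $|u(x)-u(\vo)|\le Cs^\gamma$ for all $x$ on level $0$, where
\begin{equation}\label{gamma}
\gamma=\begin{cases}
1,& a\le\theta,\\
\theta/a,& a>\theta,\ l_1=0,\\
1-\delta,& a>\theta,\ l_1>0 .
\end{cases}
\end{equation}
Since $\lambda_2\ge l_2>0$, the formula for $Qu(i,k)$ expresses $u(i,k+1)-u(\vo)$ linearly, with bounded coefficients, through $Qu(i,k)$ and at most four values of $u-u(\vo)$ on levels $k$ and $k-1$. By induction on the level, the bound holds for every state $x$.

Finally, let $u=e^{tQ}f$ with $|f|\le1$. We have $e^{tQ}=\E(I+Q/q)^{N}$, where $N$ is Poisson with mean $qt$ and the matrix $I+Q/q$ is stochastic. Differentiating the Poisson weights in $t$ gives $|Qu|\le\E|N-qt|/t\le\sqrt{q/t}$. So (\ref{almost}) holds with $s=\sqrt{q/t}$ for $t\ge q$. Taking the supremum over $f$, we arrive at the first result.

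\begin{theorem}\label{th1}
Let (\ref{stand}) hold and let $\gamma$ be given by (\ref{gamma}). For every $X\in\mathcal K$, all states $x,y$ and all $t>0$,
$$
\|\vp_1^x(t)-\vp_1^y(t)\|\le\|\vp^x(t)-\vp^y(t)\|\le Ct^{-\gamma/2},
$$
where $C$ depends only on $x$, $y$ and the constants in (\ref{box}). In particular, $X$ and $X_1$ are weakly ergodic.
\end{theorem}

The last assertion follows by averaging over $x,y$ and dominated convergence.

\section{Lower bounds on the rate of convergence for the projection}

If $r_1=r_0$, then $X_1$ is an $M/M/1$ queue and does not feel $X_2$. In this section we assume $r_1>r_0$, that is,
$$
\rho_-:=l_1/M_1<\rho_+:=L_1/m_1 .
$$
We construct processes in $\mathcal K$ indexed by an integer $R\to\infty$. The constants do not depend on $R$. Put $n=R^2$. On all levels $k\ge R$ the second coordinate has intensities $(L_2,m_2)$. The first has intensities $(l_1,M_1)$ for $R\le k<N$ and $(L_1,m_1)$ for $k\ge N$, where $N>n$. The levels below $R$ will be designed to produce a delay that depends on the initial state. The switch at level $N$ makes this delay visible in $X_1$.

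\step{1. From passage times to the projection.} Suppose that for fixed states $x,y$ and constants $A>0$, $\Gamma\ge0$,
\begin{equation}\label{hyp}
\sup_{w_2<n}\E_w\tau_n\le T=e^{AR+o(R)},\qquad
|\E_x\tau_n-\E_y\tau_n|\ge e^{\Gamma R-o(R)} .
\end{equation}
These conditions do not involve $N$. We show that they imply
\begin{equation}\label{concl}
2\alpha\le1-\Gamma/A .
\end{equation}

Put $v=L_2-m_2$, $t_0=T^2$, $W=TR^2$, $N=n+\lceil vt_0\rceil$ and $J=[t_0-W,t_0+2W]$. Write $\approx$ for equality up to $O(e^{-cR^2})$, and call events of such probability negligible.

Let $w\in\{x,y\}$. By the Markov property, $\PP_w(\tau_n>W)\le2^{-\lfloor W/(2T)\rfloor}$. Hence this probability and $\E_w(\tau_n;\tau_n>W)$ are both $\approx0$. The event $X_1(\tau_n)>R^2$ is negligible by (F2). A return below level $R$ after $\tau_n$ has probability at most $e^{-b(n-R)}$ and is negligible too. Without such a return, copies started at $(i,n)$ and $(0,n)$ always have the same level. They coincide once the queue $Y_1$ started at $i$ has emptied. Put $\phi(t)=\PP_{(0,n)}(X_1(t)>0)$. By (F3),
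\begin{equation}\label{shift}
\PP_w(X_1(t)>0)\approx\E_w\big(\phi(t-\tau_n);\ \tau_n\le W\big),\qquad t\in J .
\end{equation}

Start the process at $(0,n)$. By the exponential maximal inequality, a deviation of $X_2(t)$ from $n+vt$ by more than $vW/4$ before time $2t_0$ is negligible. So, outside a negligible event, during $[t-W/2,t]$ the first coordinate has intensities $(l_1,M_1)$ if $t\in[t_0-2W,t_0-W]$, and $(L_1,m_1)$ if $t\in[t_0+W,t_0+2W]$. Compare $X_1$ with the stationary queue having these intensities. Both are dominated by a stationary version of $Y_1$, and they coincide once it empties during $[t-W/2,t]$. By (F3) it fails to empty with probability $O(e^{-\kappa W/2})$. Therefore $\phi\approx\rho_-$ on the first of these two ranges of $t$, and $\phi\approx\rho_+$ on the second.

It follows that $\int_J(\phi(t-\tau)-\phi(t))\,dt\approx-(\rho_+-\rho_-)\tau$ for $0\le\tau\le W$. Together with (\ref{shift}) this gives
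$$
\int_J\big(\PP_x(X_1(t)>0)-\PP_y(X_1(t)>0)\big)\,dt\approx(\rho_+-\rho_-)(\E_y\tau_n-\E_x\tau_n).
$$
Hence $\|\vp_1^x(t)-\vp_1^y(t)\|\ge e^{(\Gamma-A)R-o(R)}$ for some $t\in J$. Since $t=e^{2AR+o(R)}$, we get (\ref{concl}).

As a first application, give $X_2$ the intensities $(L_2,m_2)$ everywhere and take $x=\vo$, $y=(0,1)$. The mean passage times differ by $1/L_2$, and (\ref{hyp}) holds with $T=e^R$, $\Gamma=0$. Thus $\alpha\le1/2$ in all cases.

\step{2. Two estimates for constant intensities.} Consider the walk on $\ZZ^2$ with intensities $(L_1,m_1)$ and $(L_2,m_2)$, started at $\vo$. Then
\begin{equation}\label{flight}
\PP\big(\mbox{it reaches $(0,k)$ without leaving }\ZZ_+\times[0,k]\big)\ge e^{-\theta k-O(k^{2/3})} .
\end{equation}
Indeed, $e^{r_0i/2+\theta k}$ is harmonic for the walk by (\ref{theta}). After the corresponding change of measure the height is a symmetric walk and the level has positive drift. The probability in (\ref{flight}) is $e^{-\theta k}$ times the new probability of the same event. Let the transformed walk first make $j=\lceil k^{2/3}\rceil$ steps up. With probability bounded below, it then reaches level $k$ before level $-1$ within time $Ck$, while its height changes by at most $j$. Let it finish with at most $2j$ steps down. This proves (\ref{flight}).

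Next, the height of the original walk ever reaches $i$ with probability $e^{-r_0i}$. Conditionally on this, its two intensities are interchanged until the hitting time, which therefore has mean $i/(m_1-L_1)$. The queue $Y_1$ dominates this walk. So, from any initial state,
\begin{equation}\label{climb}
\PP\Big(\max_{t\le A_0i}Y_1(t)\ge i\Big)\ge\tfrac12e^{-r_0i},\qquad A_0=\frac2{m_1-L_1} .
\end{equation}

\step{3. The case $a>\theta$, $l_1=0$.} Below level $R$ use the intensities $(L_1,m_1)$, $(L_2,m_2)$ off the axis. On the axis below level $R$ put $\lambda_1=0$ and give $X_2$ the intensities $(l_2,M_2)$. Take $x=(1,0)$, $y=\vo$.

Put $g(k)=\E_{(0,k)}\tau_n$. This is a decreasing function, and $\E_w\tau_n\le g(w_2)$ by comparison. By (F1), $g(0)\le Cn^2e^{aR}$ and $g(0)-g(R)\ge ce^{aR}$. By (\ref{flight}), $p=\PP_x(\tau_R<\sigma)\ge e^{-\theta R-o(R)}$. Stopping at $\min(\sigma,\tau_R)$ and using (F3), we get
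$$
\E_x\tau_n\le C+(1-p)g(0)+pg(R)\le\E_y\tau_n-e^{(a-\theta)R-o(R)} .
$$
So (\ref{hyp}) holds with $A=a$, $\Gamma=a-\theta$, and $2\alpha\le\theta/a$.

\step{4. The case $a>\theta$, $l_1>0$.} Fix $\nu>0$ so small that
$$
r':=r_0+\nu<r'':=r_1-\nu,\quad\ \theta':=\theta+\nu<a':=a-\nu,\quad\ b':=b-\nu>0 .
$$
Fix a positive integer $K$ with $A_0l_2e^{-aK}\le\nu$, and put
$$
\omega=\frac{b'+\theta'}{r''-r'},\qquad\zeta=\frac{a'-\theta'}{a'+b'+r'\omega},\qquad
z=\lfloor\zeta R\rfloor,\qquad H=\lceil\omega z\rceil .
$$
Below level $R$ use the following intensities.
\begin{center}
\begin{tabular}{l|c|c}
states $(i,k)$ & $X_1$ & $X_2$\\ \hline
$i\ge H$ & $(L_1,m_1)$ & $(L_2,m_2)$\\
$i<H$, \ $k\le K$ & $(L_1,m_1)$ & $(l_2,M_2)$\\
$i<H$, \ $K<k\le z$ & $(l_1,M_1)$ & $(L_2,m_2)$\\
$i<H$, \ $z<k<R$ & $(l_1,M_1)$ & $(l_2,M_2)$
\end{tabular}
\end{center}
The state $\bar z=(0,z)$ is a deep trap. From the origin the process can avoid it by climbing near level $0$ and travelling above height $H$. Let $\hat\tau$ be the first time when $X$ is at $\bar z$ or on level $n$, and put $h(w)=\PP_w(\hat\tau=\tau_n)$.

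\smallskip
\emph{Passage times.} Let $Z$ be the one-dimensional BDP with the intensities that $X_2$ has at heights below $H$, and let $Z(0)=X_2(0)$. Then $X_2\ge Z$, and (F1) gives
\begin{equation}\label{T}
\sup_{w_2<n}\E_w\tau_n\le Cn^2e^{a(R-z)} .
\end{equation}
From any point of $[0,n]$, the process $Z$ hits $\{z,n\}$ in mean time at most $C_1R^2$. Below $z$ this follows from (F1). Between $z$ and $n$ it holds because the drift of $|Z-R+\frac12|$ is bounded below by a positive constant.

Start $X$ on the axis and $Y_1$ at $0$. With probability at least $\frac12(1-\rho_+)$, the process $Z$ hits $\{z,n\}$ by time $2C_1R^2$ and $Y_1=0$ at that moment. By (F2), $Y_1$ reaches $H$ by time $2C_1R^2$ with probability $o(1)$, and until it does so $X_2=Z$. Hence $\hat\tau\le2C_1R^2$ with probability bounded below. Otherwise we wait for the next visit to the axis and try again. By (F3) each waiting time has bounded mean. Consequently
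\begin{equation}\label{hat}
\E_w\hat\tau\le C(w_1+R^2),\qquad w_2<n .
\end{equation}

\smallskip
\emph{Boundary values of $h$.} An excursion of $Z$ from $0$ exceeds $K$ with probability at most $e^{-aK}$. So $Z$, started at $0$, stays in $[0,K]$ up to time $t$ with probability at least $\exp(-l_2e^{-aK}t)$. By independence, (\ref{climb}) and the choice of $K$, the process $X$ goes from $\vo$ to any height $i\le H$ within levels $[0,K]$ with probability at least $\frac12e^{-r'i}$. At most $K$ further jumps lead to any prescribed level in $[0,K]$. From $(H,0)$ we can apply (\ref{flight}). None of these paths visits $\bar z$. Hence
$$
h(\vo)\ge ce^{-r'i}h(i,K)\quad(i<H),\qquad
h(\vo)\ge ce^{-r'H-\theta'k}h(H,k)\quad(k<R).
$$
Also $h(H,R-1)\ge c$, since the process may jump to level $R$ and never go below it. Let $\mathcal D=\{i<H,\ K<k<R\}$. On the outer boundary of $\mathcal D$ we have shown that
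\begin{equation}\label{bdry}
h(i,k)\le Ch(\vo)\cdot\begin{cases}e^{r'i},&k=K,\\ e^{r'H+\theta'k},&i=H\mbox{ or }k=R.\end{cases}
\end{equation}

\smallskip
\emph{Interior values of $h$.} Put $F(i,k)=f_1(i)f_2(k)$, where
$$
f_1(i)=B+e^{r''i},\qquad f_2(k)=B+\max\big(e^{b'(z-k)},e^{a'(k-z)}\big).
$$
In $\mathcal D$ the generator is a sum $Q_1+Q_2$ of one-dimensional generators. Since $r''<r_1$, $b'<b$ and $a'<a$, there is $\eta>0$ with $Q_jf_j\le-\eta(f_j-B)$, except at $i=0$ for $j=1$ and at $k=z$ for $j=2$. At those points $Q_jf_j$ is a constant independent of $B$ and $R$. Fix $B$ so large that $Q_jf_j\le\eta f_j/2$ throughout $\mathcal D$. Wherever $f_j\ge2B$ we have $Q_jf_j\le-\eta f_j/2$. Thus $QF\le0$ unless both factors are less than $2B$, and so $QF\le C$ in $\mathcal D$.

On the outer boundary of $\mathcal D$, (\ref{bdry}) implies $h\le Ch(\vo)e^{-b'z}F$. For $k=K$ this follows from $r'<r''$. For $i=H$ use $f_2(k)\ge e^{\theta'(k-z)}$ and $(r''-r')H\ge(b'+\theta')z$. For $k=R$ use $a'(R-z)-b'z\ge r'H+\theta'R-r'$, which follows from the definition of $\zeta$. The inequality also holds at $\bar z$, where $h=0$. Apply Dynkin's formula to $F$ up to the exit from $\mathcal D\setminus\{\bar z\}$, and use (\ref{hat}). We obtain
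\begin{equation}\label{inside}
h(w)\le Ch(\vo)e^{-b'z}\big(F(w)+R^2\big),\qquad w\in\mathcal D .
\end{equation}

\smallskip
\emph{The delay.} For $y=(0,K')$ with fixed $K'>K$, (\ref{inside}) gives $h(y)\le Ch(\vo)(e^{-b'K'}+o(1))$. Fix $K'$ so that $h(y)\le h(\vo)/2$ for large $R$. At the neighbours of $\bar z$, (\ref{inside}) gives $h\le CR^2e^{-b'z}h(\vo)$. Counting only the time spent at $\bar z$, we find $\E_{\bar z}\tau_n\ge ce^{b'z}/(R^2h(\vo))$. Since $\E_w\tau_n=\E_w\hat\tau+(1-h(w))\E_{\bar z}\tau_n$, it follows that
$$
\E_y\tau_n-\E_{\vo}\tau_n\ge cR^{-2}e^{b'z}-CR^2 .
$$
With (\ref{T}), this proves (\ref{hyp}) for $A=a(1-\zeta)$ and $\Gamma=b'\zeta$. Therefore
$$
1-2\alpha\ge\frac{b'\zeta}{a(1-\zeta)}=\frac{b'(a'-\theta')}{a(b'+\theta')}\Big(1-\frac{r'}{r''}\Big).
$$
Let $\nu\to0$. Combining the three constructions with Theorem \ref{th1}, we have the main result.

\begin{theorem}\label{th2}
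Let (\ref{stand}) hold and let $l_1/M_1<L_1/m_1$. Then $0<\alpha\le1/2$, and
$$
\alpha=\frac12\quad\mbox{if and only if}\quad a\le\theta .
$$
If $a>\theta$ and $l_1=0$, then $\alpha=\theta/(2a)$. If $a>\theta$ and $l_1>0$, then
\begin{equation}\label{two}
\frac{1-\delta}2\le\alpha\le\frac{1-\delta}2+\frac{\delta r_0}{2r_1}<\frac12 .
\end{equation}
\end{theorem}

\begin{remark}\rm
Take $\lambda_1\in[0,1]$, $\mu_1=9$, $\lambda_2\in[1,5]$, $\mu_2\in[2,4]$. Condition (\ref{their}) holds for $j=1$ and suggests the rate $e^{-3t}$. Here $\kappa=4$, $\theta=\ln2$ and $a=\ln4$, so the true worst-case exponent is $1/4$.
\end{remark}

\begin{remark}\rm
For $a>\theta$ and a fixed $l_1>0$ we do not determine $\alpha$ within the interval (\ref{two}). As $l_1\downarrow0$ this interval shrinks to the point $\theta(a+b)/(2a(b+\theta))$, which exceeds $\theta/(2a)$. So the exponent is discontinuous at $l_1=0$.
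\end{remark}

\section{Weak ergodicity for inhomogeneous and three-dimensional BDP}

\step{1. Periodic intensities.} Let the intensities of a planar BDP be measurable and $1$-periodic in time, and let (\ref{box}) and (\ref{stand}) hold. Other periods reduce to this one by scaling. Let $P$ be the transition matrix over $[0,1]$. Then $P=e^{-q}I+(1-e^{-q})P'$ with a stochastic matrix $P'$. The binomial expansion shows that $P^{n+1}-P^n\to0$ in operator norm.

Suppose that $X$ is not weakly ergodic. Then there are states $x,y$ and functions $|f_n|\le1$ with $P^nf_n(x)-P^nf_n(y)\ge c$ for all $n$. A pointwise subsequential limit of $P^nf_n$ is a nonconstant bounded solution of $Ph=h$. Normalize it so that $\inf h=0$ and $\sup h=1$. The function $h(t,w)=\E(h(X(\lceil t\rceil))\mid X(t)=w)$ is periodic in $t$, and $h(t,X(t))$ is a martingale. Since the process may stay in place for a whole period,
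\begin{equation}\label{phase}
h(t,w)\ge e^{-q}h(t',w)\quad\mbox{for all }t,t',w .
\end{equation}

The process is on the axis at arbitrarily large times. Each time, its next $n$ jumps are births of type 2 with probability at least $(l_2/q)^n$. So almost every trajectory visits the axis on an unbounded set of levels. Start one copy where $h<\nu$ and another where $h>1-\nu$. By Doob's inequality there are two such trajectories, with $h(t,X(t))<2\nu$ along the first and $h(t,X(t))>1-2\nu$ along the second. Choose levels $k_1<k_2<k_3<k_4$ such that the first visits $(0,k_1),(0,k_3)$ and the second visits $(0,k_2),(0,k_4)$. By (F4) the trajectories have a common state. Now (\ref{phase}) gives $2\nu>e^{-q}(1-2\nu)$, which is false for small $\nu$.

\step{2. General time dependence.} Suppose that $\rho_-<\rho_+$ and that $l_2<L_2$ or $m_2<M_2$. Choose admissible intensities $(\lambda,\mu)$ for $X_2$ and a number $v$ with $0<\lambda-\mu<v<L_2-m_2$. At time $t$ use $(L_1,m_1)$, $(L_2,m_2)$ on levels $k\ge K+vt$, and $(l_1,M_1)$, $(\lambda,\mu)$ on the other levels. By the strong law of large numbers, the processes started at $(0,2K)$ and at $\vo$ stay forever on their own sides of the moving boundary, with probability tending to $1$ as $K\to\infty$. For large $K$, the probability of $X_1(t)>0$ is thus eventually close to $\rho_+$ for the first and to $\rho_-$ for the second. This proves the following.

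\begin{theorem}
Let (\ref{stand}) hold. Every planar BDP whose intensities satisfy (\ref{box}) and have a common period is weakly ergodic. If for each $j=1,2$ at least one of the two intervals in (\ref{box}) has positive length, then some inhomogeneous BDP satisfying (\ref{box}) has a first coordinate that is not weakly ergodic.
\end{theorem}

\step{3. Dimension three.} With two stable coordinates, two trajectories can return to the axis forever without meeting. Partition the positive integers into the cells $I_j=(j^2-j,\,j^2+j]$, $j\ge1$. The sets
\begin{align*}
\mathcal A&=\bigcup_j\{w\in\ZZ_+^3:\ w_3\in I_j,\ w_2<j,\ \mbox{and $w_1\ge j$ if $j$ is odd}\},\\
\mathcal B&=\bigcup_j\{w\in\ZZ_+^3:\ w_3\in I_j,\ w_1<j,\ \mbox{and $w_2\ge j$ if $j$ is even}\}
\end{align*}
are disjoint. We first construct a homogeneous BDP that stays in $\mathcal A$ with high probability.

Let $X_1$ and $X_2$ be independent queues with intensities $(1,9)$ and $(\eta,9)$, both started at $0$. The coordinate $X_3$ jumps in a \emph{preferred} direction at the rings of a Poisson clock of rate $V$, and in the opposite direction at the rings of a clock of rate $1$. Jumps below zero are suppressed. The preferred direction is down if $j^2\le w_3<j^2+2j+2$ and $w_1<3j$ for some even $j\geq 2$. Otherwise it is up. Note that $j^2+2j+2$ is the midpoint of $[j^2,(j+2)^2]$.

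Let $S(t)$ be the number of rings of the slow clock up to time $t$ minus that of the fast one. Put $t_j=e^{10j}$, and let $G_j$ be the event that on $[0,t_j]$:
\begin{itemize}
\item[(i)] $X_2<j$;
\item[(ii)] $X_1\ge4j$ at some time in $[t_{j-2},t_j-\nu j]$;
\item[(iii)] every time interval of length $\nu j$ contains at most $j$ deaths of type 1;
\item[(iv)] the increment of $S$ is less than $j/2$ on every interval, and at most $-5j$ on every interval of length $\nu j$.
\end{itemize}
We can choose $\eta<1/2$, $\nu$ and $V$ so that $\sum_j(1-\PP(G_j))<\infty$. By (F2), (i) fails with probability at most $(\eta/9)^j(1+9t_j)$, which is summable for small $\eta$. By (\ref{climb}), in each time interval of length $j$ the queue $X_1$ attains a value at least $4j$ with conditional probability at least $\frac129^{-4j}$. This settles (ii), since $9^4<e^{10}$. Covering by intervals of length $2\nu j$, we see that (iii) fails with probability $O(t_j(18e\nu)^j)$; fix $\nu$ small.

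The first part of (iv) fails with probability at most $t_jV^{1-j/2}$, by a union bound over the slow rings. Given the first part, the second holds if $S$ loses at least $6j$ on each interval of a grid of mesh $\nu j/2$. On one such interval this fails with probability at most $\exp\{6j+\frac12\nu j(e-1-V(1-e^{-1}))\}$. It remains to take $V$ large.

Fix a large even $j_0$ such that, with probability at least $0.99$, the events $G_j$ hold for all $j\ge j_0$. Let $X_3(0)=j_0^2$. We check that on these events the process never leaves $\mathcal A$. Let $s_j$ be the time at which $X_3$ hits $j^2$. Assume that $j$ is even and $s_j\le t_{j-2}$, as is true for $j=j_0$. Consider the times between $s_j$ and $\min(s_{j+2},t_j)$.

On $[j^2-2j+2,j^2-1]$ the preferred direction is up. By (iv), $X_3\ge j^2-1-j/2$ at all the times considered, so $X_3\in I_j\cup I_{j+1}\cup I_{j+2}$. By (ii) and (iii), $X_1\ge3j$ on some interval of length $\nu j$ in $[t_{j-2},t_j]$. If $s_{j+2}$ came after this interval, the preferred direction would be up throughout it. Then $X_3$ would gain at least $5j$ and pass $(j+2)^2$, a contradiction. Hence $s_{j+2}\le t_j$, and the induction continues.

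By (i), the process can be outside $\mathcal A$ at a time $t\in[s_j,s_{j+2}]$ only if $X_3(t)\in I_{j+1}$ and $X_1(t)\le j$. Suppose this happens. Then $X_1\le2j$ on $[t',t]$, where $t'=\max(s_j,t-\nu j)$, by (iii). Put $d=\min(X_3-j^2,(j+2)^2-X_3)$. We have $d\le2j+2$, $d(s_j)=0$ and $d(t)>j$. During $[t',t]$, as long as $d>0$, each fast ring lowers $d$ by one and each slow ring raises it by at most one. If $d\le0$ somewhere on $[t',t]$, then (iv) gives $d(t)<1+j/2$. Otherwise $t'=t-\nu j$, and (iv) gives $d(t)\le2j+2-5j$. Both conclusions contradict $d(t)>j$.

Interchanging the first two coordinates, and using odd $j$ instead of even, gives a second BDP. From a suitable initial state it stays in $\mathcal B$ with probability at least $0.99$. Now use the intensities of the first BDP on $\mathcal A$ and those of the second elsewhere. For one initial state $\liminf_t\PP(X_1(t)>0)\ge1/9-0.01$. For the other, $\limsup_t\PP(X_1(t)>0)\le\eta/9+0.01$. The same holds for $X_2$ with the two states interchanged. We have proved the last statement.

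\begin{theorem}
There is a homogeneous BDP on $\ZZ_+^3$, with intensities bounded above and away from zero, such that (\ref{their}) holds for $j=1,2$ and neither $X_1$ nor $X_2$ is weakly ergodic.
\end{theorem}

\end{document}
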